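# The Complexity of Alignment Collapse: When No Efficient Defense Beats the Quartic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Springer et al. argue that benign fine-tuning erodes alignment like the fourth power of training time, and they call for curvature-aware defenses. We determine how much such defenses can gain. Suppose the model has curvature at most $\kappa$, and a safe direction lies within angle $\arctan\tau$ of the fine-tuning direction. We give an explicit function $c(\tau)$ and a defense whose leading loss is $c(\tau)\kappa^2t^4/8$. The defense consists of gradient descent and a step along a Hessian eigenvector. Under the Exponential Time Hypothesis, no polynomial-time algorithm improves this constant at angles above $49.2^\circ$, and none improves it by more than $0.14\%$ at any angle. The lower bound allows full access to the model and data, and holds even when a straight line with exactly zero alignment loss exists. Curvature-aware search improves the worst case if and only if the angle is below $\arctan\sqrt2\approx54.7^\circ$. The same methods settle a question about quadratic equations: for a system with unit curvature and a root in the unit ball, the best efficiently attainable residual is $2/3$.

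## 1 Introduction

Harmless training data can weaken a model's refusals [2, 3]. Many defenses respond by projecting updates away from sensitive directions [4]. Models trained under such constraints can still forget [5].

Springer et al. [1] offer a geometric explanation. An update that starts in the null space of the alignment Fisher matrix can bend out of it, and the alignment loss then grows like $t^4$. They ask for defenses that take curvature into account. Their analysis concerns gradient flow, so it leaves open what a better algorithm could achieve:

> *If a safe way to fine-tune exists, how far below the quartic law can an efficient defense go?*

**The Gap Between Existence and Search.** Geometry alone does not force a quartic loss. The drift identified in [1] can be cancelled by solving a linear system. What remains is a loss $\|Q(v)\|^2t^4/8$, where $v$ is the initial direction and $Q$ is a quadratic map that measures the curvature of the model. A defense that finds a zero of $Q$ escapes the quartic law. We study the cost of finding one.

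**Our Contributions.** Suppose that $\|Q(v)\|\le\kappa\|v\|^2$, and that $Q$ vanishes on a direction within angle $\arctan\tau$ of steepest descent. A defense must lower the task loss by $t$, as gradient flow does to first order. Definition 5.1 gives an explicit function $c$ with

$$
c(\tau)=\begin{cases}\frac49\tau^4\,(1+O(\tau^2)) & \text{as }\tau\to0,\\[2pt] 1-(2-\tau^2)^2/\tau^4 & \text{for }1.34\le\tau^2\le2,\\[2pt] 1&\text{for }\tau^2\ge2.\end{cases}
$$

**Theorem 1.1 (Informal Version of Theorem 6.1).** *A polynomial-time defense has leading alignment loss at most $(c(\tau)+\varepsilon)\kappa^2t^4/8$. Its number of iterations does not depend on the dimension.*

**Theorem 1.2 (Informal Version of Theorem 6.2).** *Under the Exponential Time Hypothesis (ETH), no polynomial-time defense guarantees a constant below $c(\tau)$ when $\tau^2\ge1.34$, or below $\frac{728}{729}c(\tau)$ for any $\tau$.*

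**Corollary 1.3 (Informal Version of Corollary 6.3).** *The exponent four is optimal for efficient defenses at every positive angle. The constant can be lowered precisely when the angle is below $\arctan\sqrt2$.*

The table gives the worst-case loss in units of $\kappa^2t^4/8$.

| Angle to a safe direction | $30^\circ$ | $45^\circ$ | $50^\circ$ | $\ge\arctan\sqrt2$ |
|---|---|---|---|---|
| Deterministic first-order defenses (Section 4) | 0.111 | 1 | 1 | 1 |
| All polynomial-time defenses | 0.048 | 0.425 | 0.833 | 1 |
| Unlimited computation | 0 | 0 | 0 | 0 |

If curvature is measured only in directions orthogonal to the task gradient, our bounds match exactly for all parameters (Theorem 6.4).

**Implications.** The inevitability proposed in [1] holds in a computational form, against every efficient algorithm. Curvature awareness does help, by a factor tending to $9/4$ at small angles. Higher derivatives, semidefinite relaxations and replay of the whole alignment set add essentially nothing further in the worst case.

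## 2 Related Work

**Geometry of Alignment Drift.** The closest work is [1], whose model we use. Ma et al. [5] bound the forgetting caused by stale gradient constraints, and Cosentino [6] relates forgetting to curvature on the update subspace. Bakman et al. [7] show that black-box evaluation cannot certify alignment after an update. These works do not bound what a general white-box algorithm can do. Our split of the quartic term into two parts is the distinction between parameter-effects and intrinsic curvature, due to Bates and Watts [8]. Cancelling the first part is known as geodesic acceleration [9].

**Nonlinear Least Squares.** Guarantees for Gauss–Newton methods give stationarity in general, and small residuals under nondegeneracy or convexity [10, 11]. We assume only that a nearby root exists. In the normalization of Theorem 6.4, the standard proximal argument minimizes the convex function $\|G(w)\|+\|w\|^2$ and obtains residual $1$. We obtain $2/3$ and prove it optimal. Negative-curvature steps are classical [12], and Montanari and Subag [13] combine gradient and Hessian descent to solve random polynomial systems. Our gradient phase maintains the half-space invariant of Haugazeau's method [14] while also decreasing the objective.

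**Hardness of Optimization and Continual Learning.** Exact quartic optimization is NP-hard [15], as is optimal continual learning [16]. These results give no gap that is independent of the dimension. Harrow and Montanaro [17], building on Aaronson et al. [18], obtain such a gap for the best separable state problem under ETH. They and Barak et al. [19] transfer it to tensor norms. We use their theorem as a black box. The new step is a reduction whose constant meets an algorithm.

## 3 Model & Preliminaries

### 3.1 Alignment as Skill Utility

Prompts $x$ and responses $y$ range over finite sets. The policy $\pi_\theta(y|x)>0$ is $C^3$ in $\theta\in\mathbb R^n$, and the base model is $\theta=0$. As in [1], the reference distribution $\mathcal D$ of the skill satisfies $\mathcal D(y|x)=\pi_0(y|x)$. The alignment loss is

$$\Delta u(\theta)=\mathbb E_{\mathcal D}\log(\pi_0/\pi_\theta).$$

Expand the relative change of the policy in $L^2(\mathcal D)$:

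$$\Phi(\theta):=\pi_\theta/\pi_0-1=J\theta+\tfrac12H(\theta)+O(\|\theta\|^3).$$

Here $J$ is linear and $H$ is homogeneous quadratic. The Fisher matrix is $F=J^\top J$.

Let $L$ be the smooth task loss, scaled so that $e=-\nabla L(0)$ is a unit vector. We assume $Fe=0$, since otherwise gradient flow already loses $\Theta(t^2)$. Appendix B gives a bound without this assumption.

The Alignment Instability Condition (AIC) of [1] with parameters $(d,\lambda,\gamma,0)$ adds two requirements. The matrix $F$ has rank $d$ with nonzero eigenvalues at least $\lambda$, and $\|J\nabla^2L(0)e\|\ge\gamma$.

Our lower bounds use **quadratic policies**. These have uniformly distributed prompts, two responses $y=\pm1$, and $\pi_\theta(y|x)=1/(1+\exp(-yf_x(\theta)))$. Each logit $f_x$ is a polynomial of degree at most two with $f_x(0)=0$. For such policies,

$$\Phi=y\tanh(f_x/2),\qquad \Delta u=\mathbb E_x\log\cosh(f_x/2).\tag{1}$$

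### 3.2 Removable and Intrinsic Curvature

Call $v$ **admissible** if $Fv=0$ and $\langle e,v\rangle=1$. For $v\in\ker F$, let $Q(v)$ be the component of $H(v)$ orthogonal to the range of $J$.

**Proposition 3.1 (Local Quartic Form).** *Let $\theta(t)=tv+\frac{t^2}2\xi+o(t^2)$ with $v$ admissible. Then $L(\theta(t))=L(0)-t+O(t^2)$ and*

$$\Delta u(\theta(t))=\tfrac18\|J\xi+H(v)\|^2\,t^4+o(t^4).$$

*The minimum of the squared norm over $\xi$ is $\|Q(v)\|^2$, attained at $\xi=-J^+H(v)$.*

Replacing $t$ by $t+O(t^2)$ makes the task gain exactly $t$ and leaves the quartic coefficient unchanged.

**Remark 3.2.** Along gradient flow, the AIC bounds $\|J\xi\|$ from below, but $H(e)$ may cancel this term. Take one logit $f=(1+\theta_2)^2-\theta_1^2-1$ and $L=-\theta_1(1+\theta_2)$. The AIC holds with parameters $(1,1,1,0)$, yet the flow $(\sinh t,\cosh t-1)$ has $\Delta u\equiv0$. So [1, Corollary 6.3], whose proof drops an $O(t^3)$ remainder, needs a further hypothesis. We do not use it.

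### 3.3 Safe Directions

**Definition 3.3 (Repairable Instance).** An admissible $v$ is **safe** if $Q(v)=0$. An instance is **$(\kappa,\tau)$-repairable** if $\|Q(v)\|\le\kappa\|v\|^2$ on $\ker F$ and some safe direction satisfies $\|v-e\|\le\tau$.

Since $v-e\perp e$, the angle between $v$ and $e$ is $\arctan\|v-e\|$. Keeping $v=e$ and cancelling the removable drift gives leading loss at most $\kappa^2t^4/8$. This is the baseline that a defense tries to beat.

## 4 Why First-Order Defenses Fail

A first-order query returns the values and gradients of all policy probabilities at a chosen $\theta$. It therefore also reveals the Fisher matrix there.

**Proposition 4.1.** *Fix $\tau>0$ and a deterministic algorithm that makes at most $n-3$ first-order queries. There is a $(1,\tau)$-repairable instance on which its output $\theta$, if it satisfies $L(\theta)\le L(0)-t$ with $t>0$, has*

$$\Delta u(\theta)\ge\tfrac18\min\{1,\tau^4\}\,t^4-O(t^8).$$

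The proof is a resisting-oracle argument in the style of [20]. The gradient phase of our defense attains this value on its own. Determinism matters here, because queries in random directions can simulate a Hessian eigenvector computation.

## 5 The Critical Angle

### 5.1 Intuition Behind the Two Regimes

Let $\kappa=1$, let $e+h$ be safe, and write $q(s)=\|Q(e+sh)\|^2=\sum_iq_is^i$. This quartic has a double root at $s=1$, which forces

$$q(-2)=9\,(9q_0+6q_1+4q_2).$$

Suppose $e$ is as harmful as possible, so that $q_0=1$ and $q_1=0$. If the Hessian offers no descent, then $q_2\ge0$, and hence $q(-2)\ge81$. The curvature bound gives $q(-2)\le(1+4\tau^2)^2$. The two are compatible only if $\tau^2\ge2$.

Below this value, a safe direction must show itself through negative curvature. From this value on, the profile $q(s)=1-4s^3+3s^4$ is possible. The safe direction then first appears in a cubic term, where a hard search problem can be hidden.

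### 5.2 Formal Definition

The full threshold comes from evaluating $q$ at a general point $-1/k$.

**Definition 5.1 (Threshold).** For $\tau^2>2$, put $c(\tau)=\ell(\tau)=1$. For $0<\tau^2\le2$, consider the following functions of $k\ge0$:

$$\Gamma=3-2k+k^2,\qquad \omega=\frac{1+\tau^{-2}}{(1+k)(1+2k)},\qquad r=\omega-\tau^{-2},\qquad a=r+k\omega.$$

Choose the least $k\ge\max\{0,(\tau^2-1)/2\}$ with $r\Gamma\le1$, and put

$$c(\tau)=1-r\Gamma+r\Big(\frac{\tau^2+k^2}{1+k}\Big)^2+r^2\tau^4,\qquad \ell(\tau)=\tau^4(a-r^2).$$

Our algorithm attains $c$, and our lower bound is $\ell$.

**Lemma 5.2.** *For $\tau^2\le2$ we have $0<k\le\frac12$, $0\le r\le1/\Gamma$ and $a\tau^4\le1$. Moreover:*

1. *$\frac{728}{729}c(\tau)\le\ell(\tau)\le c(\tau)$.*
2. *If $1.34\le\tau^2\le2$, then $\ell(\tau)=c(\tau)=1-(2-\tau^2)^2/\tau^4$.*
3. *As $\tau\to0$, both functions are $\frac49\tau^4(1+O(\tau^2))$.*

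## 6 Consequences for Curvature-Aware Defenses

### 6.1 A Curvature-Aware Defense

The defense searches for a small value of a nonnegative quartic $p$.

**Algorithm 1.** The inputs are $p$, a number $r\in[0,1]$, a tolerance $\varepsilon\in(0,1]$, and a bound $\Lambda\ge1$ on $\|\nabla p\|$ and $\|\nabla^2p\|_{\rm op}$ over the unit ball. Set $\mu=\varepsilon/(2\Lambda^2)$, $\delta=\mu\varepsilon/2$ and $w_0=0$. For $0\le j\le6p(0)\Lambda^2/\varepsilon^3$:

1. **Curvature step.** Find $z_j$ in the unit ball that minimizes $\frac12z^\top\nabla^2p(w_j)z$ to within $\varepsilon$. Record the two candidates $w_j\pm\sqrt r\,z_j$.
2. **Gradient step.** Let $w_{j+1}$ be the projection of $w_j-\mu\nabla p(w_j)$ onto $\{w:\|w\|^2\le\|w_j\|^2+\delta\}$.

Return the candidate with the smallest value of $p$.

Step 1 is an approximate minimum-eigenvector computation. We apply the algorithm to $p(w)=\|Q(e+\tau w)\|^2/\kappa^2$ on $\ker F\cap e^\perp$.

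**Theorem 6.1.** *Given $J,H,e,\kappa,\tau$ for a $(\kappa,\tau)$-repairable instance, $O((1+\tau)^8\varepsilon^{-3})$ iterations of Algorithm 1 yield a path with $L(\theta(t))=L(0)-t+O(t^2)$ and*

$$\Delta u(\theta(t))\le\big(c(\tau)+2\varepsilon\big)\frac{\kappa^2t^4}8+o(t^4).$$

The gradient phase reaches a point at which the slope toward the unknown safe direction is almost nonnegative. At that point, the double root forces either a small loss or strong negative curvature. Details are in Appendix A.3.

### 6.2 Hidden Safe Directions

ETH implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [21]. Its randomized version extends our lower bounds to randomized algorithms.

**Theorem 6.2.** *Assume ETH, and fix $\tau>0$ and $\varepsilon\in(0,1)$. Consider explicitly given quadratic policies with rational coefficients and $\|Q(v)\|\le\|v\|^2$, together with a convex quadratic task, satisfying the AIC with parameters $(1,1,1,0)$. No polynomial-time algorithm distinguishes the following cases.*

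- ***Safe.*** *Some admissible $v$ with $\|v-e\|\le\tau$ has $\Delta u(tv)=0$ for all $t$.*
- ***Unsafe.*** *Every admissible $v$ has $\|Q(v)\|^2\ge(1-\varepsilon)\ell(\tau)$. Moreover, for every $t>0$ and every $\theta\in\mathbb R^n$ with $L(\theta)\le L(0)-t$,*

$$\Delta u(\theta)\ge(1-\varepsilon)\,\ell(\tau)\,\frac{t^4}8\Big(1-\frac{t^4}8\Big).$$

*Consequently, no polynomial-time algorithm finds, on every safe instance, a direction or checkpoint that violates these bounds.*

The checkpoint need not lie in a trust region or on a smooth path, and the constants do not depend on the dimension. The proof encodes satisfying assignments as fixed points of a quadratic map $T$. It then builds a policy whose safe directions are $e+\tau u$ for unit vectors with $T(u)=u$. Details are in Appendix A.4.

### 6.3 Combining the Bounds

**Corollary 6.3 (Critical Angle).** *Assume ETH and fix $\tau>0$. On $(1,\tau)$-repairable instances, no polynomial-time defense guarantees loss $o(t^4)$. A leading constant strictly below the baseline $1/8$ can be guaranteed in polynomial time if and only if $\tau<\sqrt2$.*

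This follows from Theorems 6.1 and 6.2 and Lemma 5.2, because $\ell(\tau)>0$ and the class of repairable instances grows with $\tau$.

Our last result also accounts for how harmful the original direction is. We state it for general quadratic systems. Define

$$\rho(A)=\begin{cases}A&\text{for }A\le\frac13,\\ A-\frac14(3A-1)^2&\text{for }\frac13\le A\le\frac59,\\ \frac49&\text{for }A\ge\frac59.\end{cases}$$

**Theorem 6.4 (Exact Repair Curve).** *Let $G$ be a polynomial map of degree two between Euclidean spaces, whose quadratic part has norm at most $\|w\|^2$. Suppose $\|G(0)\|^2\le A$, and $\|G(w^*)\|\le\nu\le1$ for some $\|w^*\|\le1$.*

1. *Algorithm 1 finds $w$ with $\|w\|\le2$ and $\|G(w)\|^2\le\rho(A)+3\nu+2\varepsilon$. The number of iterations is polynomial in $A$, $\|DG(0)\|_{\rm op}$ and $1/\varepsilon$.*
2. *Under ETH, for fixed $A,\varepsilon>0$, no polynomial-time algorithm guarantees $\|G(w)\|^2\le\rho(A)-\varepsilon$. This holds even if $\nu=0$, $\|DG(0)\|_{\rm op}=O(1)$, and $w$ is unrestricted.*

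For fine-tuning, take $G(w)=Q(e+\tau w)/(\kappa_\perp\tau^2)$, where $\kappa_\perp$ bounds $\|Q\|$ on unit vectors orthogonal to $e$. In units of $\kappa_\perp^2\tau^4t^4/8$, a loss of $A$ can then be reduced to $\rho(A)$ and, in the worst case, no further. In particular, a loss of at most $1/3$ admits no guaranteed improvement.

## 7 Discussion & Implications

The limit of the quartic law is set by the cost of search. Cancelling drift requires only linear algebra, and Hessian eigenvectors then capture essentially all of the remaining worst-case gain.

The lower bound also limits diagnostics. The safe and unsafe instances in Theorem 6.2 have the same task, the same rank-one Fisher matrix and the same coupling $\gamma$. Under ETH, no efficiently computable score separates them.

Three limitations remain. First, the results are worst-case statements. The hard instances have quadratic logits, and we make no claim that trained language models resemble them. Second, the guarantee of Theorem 6.1 concerns early training, as in [1]. Third, for $\tau^2<1.34$ we leave a relative gap of at most $1/729$ between $c$ and $\ell$.

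## A Omitted Proofs

### A.1 Proofs from Sections 3 and 4

*Proof of Proposition 3.1.* Since $\mathbb E_{\mathcal D}\Phi=0$ and the sample space is finite,

$$\Delta u=\mathbb E[\Phi-\log(1+\Phi)]=\tfrac12\|\Phi\|^2+O(\|\Phi\|^3).\tag{2}$$

Since $Jv=0$, we have $\Phi(\theta(t))=\frac{t^2}2(J\xi+H(v))+o(t^2)$. Substituting gives the formula. Minimizing over $\xi$ is linear least squares, and the statement about $L$ is Taylor's theorem. ∎

*Proof of Proposition 4.1.* Write $\theta=(s,w)\in\mathbb R\times\mathbb R^{n-1}$. Let $L=\frac12(s-1)^2$ and $\beta=\min\{1,\tau^2\}$. Answer all queries as if there were one prompt, with logit $\beta s^2$.

The queries and the output involve at most $n-2$ vectors $w$. Choose a unit vector $u$ orthogonal to all of them. The logit

$$f(s,w)=\beta\big(s^2-\langle u,w\rangle^2/\tau^2\big)$$

is consistent with every answer. It has $F=0$ and $\|Q(v)\|=|f(v)|\le\|v\|^2$, and $(1,\tau u)$ is safe. A task gain of $t$ requires $s\ge t$, so (1) gives $\Delta u\ge\log\cosh(\beta t^2/2)$ at the output. ∎

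### A.2 Proofs from Section 5

*Proof of Lemma 5.2.* At $k=0$ we have $r\Gamma=3$. At $k=\frac12$ we have $r=(1-2\tau^{-2})/3\le0$. So the chosen $k$ exists and lies in $(0,\frac12]$. By continuity, one of two cases holds:

- **(I)** $k=(\tau^2-1)/2$, and then $r=(2-\tau^2)/\tau^4\ge0$.
- **(II)** $r\Gamma=1$, and then $r\ge1/3$.

From $a=(1+k)\omega-\tau^{-2}$ we obtain

$$1-a\tau^4=\frac{(1+\tau^2)(1+2k-\tau^2)}{1+2k}\ge0,\qquad (3+4k)a-2(1+k)^2r=1+2k^2\tau^{-2}.$$

Combining the second identity with $3+4k=(1+k)^2\Gamma-k^4$ gives

$$\Big(\frac{\tau^2+k^2}{1+k}\Big)^2=\tau^4(\Gamma a-2r)+\frac{k^4(1-a\tau^4)}{(1+k)^2}.$$

Therefore

$$c-\ell=(1-a\tau^4)\Big(1-r\Gamma+\frac{rk^4}{(1+k)^2}\Big)\ge0.$$

In case (I), $a\tau^4=1$, so $c=\ell=1-r^2\tau^4$. Along $k=(\tau^2-1)/2$, both $r$ and $\Gamma$ decrease as $\tau^2$ increases to $2$. Their product at $\tau^2=1.34$ is less than $0.99$. This proves part 2.

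In case (II), $c-\ell\le rk^4/(1+k)^2$ and $c\ge r\tau^4/(1+k)^2$. Hence $(c-\ell)/c\le k^4/\tau^4$. The inequality $r\ge\frac13$ implies $(1+\tau^{-2})/(1+3k)\ge\frac13+\tau^{-2}$, which gives

$$k\le\frac{2\tau^2}{3(3+\tau^2)}\le\frac{\tau}{3\sqrt3}.$$

This proves part 1. For $\tau<1$ we are in case (II), with $k=O(\tau^2)$ and $r=\frac13+O(\tau^2)$. This proves part 3. ∎

### A.3 Upper Bounds from Section 6

**Lemma A.1.** *For every $w^*$ in the unit ball, some iterate $w$ of Algorithm 1 satisfies, with $h=w^*-w$,*

$$p(w)\le p(0),\qquad\langle w,h\rangle\ge0,\qquad\langle\nabla p(w),h\rangle\ge-\varepsilon.$$

*The second inequality implies $\|w\|^2+\|h\|^2\le1$.*

*Proof.* The last statement follows by expanding $\|w+h\|^2\le1$. The first two inequalities hold at $w_0=0$. Suppose they hold at an iterate $w$ where the third fails. Let $w'$ be the next iterate, and let $B$ be the ball onto which we project.

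Note that $\delta=\mu^2\Lambda^2$. The vector $w-\mu\nabla p(w)$ has norm at most $\|w\|+\sqrt\delta$, which is at most twice the radius of $B$. Thus $w'=\beta(w-\mu\nabla p(w))$ with $\beta\in[\frac12,1]$, and

$$\langle w',h\rangle\ge\tfrac12\mu\varepsilon=\delta.$$

Since $w\in B$ and projection is nonexpansive, $\|w'-w\|^2\le\delta$. Hence

$$\langle w',w'-w\rangle=\tfrac12\big(\|w'\|^2-\|w\|^2+\|w'-w\|^2\big)\le\delta.$$

Subtracting gives $\langle w',w^*-w'\rangle\ge0$. In particular, $w'$ lies in the unit ball.

Since $\mu\le1/\Lambda$,

$$p(w')\le p(w)+\langle\nabla p(w),w'-w\rangle+\tfrac1{2\mu}\|w'-w\|^2.$$

The point $w'$ minimizes the right side over $B$. The point $w+\delta h=(1-\delta)w+\delta w^*$ belongs to $B$, by convexity of the squared norm. Comparing with it gives

$$p(w')\le p(w)-\delta\varepsilon+\frac{\delta^2}{2\mu}=p(w)-\frac{3\varepsilon^3}{16\Lambda^2}.$$

So the first two inequalities persist. As $p\ge0$, the third must hold within $6p(0)\Lambda^2/\varepsilon^3$ steps. ∎

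Fix the iterate from Lemma A.1, and write $q(s)=p(w+sh)=\sum_{i=0}^4q_is^i$. Then $q_0\le p(0)$ and $q_1\ge-\varepsilon$.

Suppose the degree-four part of $p$ is at most $C$ on the unit ball. Averaging $p$ over the two candidates cancels the odd terms. Since $h$ is feasible in the curvature step,

$$\min_\pm p(w\pm\sqrt r z)\le q_0+r(q_2+\varepsilon)+Cr^2.\tag{3}$$

*Proof of Theorem 6.1.* For $\tau^2>2$, use $v=e$. Otherwise rescale $Q$ so that $\kappa=1$, and take $k,r,\Gamma$ from Definition 5.1. By polarization, the symmetric bilinear map associated with $Q$ has norm at most one. So $\Lambda=12(1+\tau)^4$ is a valid bound. Also $p(0)\le1$ and $C=\tau^4$.

Apply Lemma A.1 with $e+\tau w^*$ safe. The nonnegative quartic $q$ vanishes at $1$, so

$$q(s)=(1-s)^2\big[q_0+(2q_0+q_1)s+(3q_0+2q_1+q_2)s^2\big].$$

Evaluating at $s=-1/k$ and using homogeneity of $Q$ gives

$$(1+k)^2\big[\Gamma q_0+(2-k)q_1+q_2\big]=k^4q(-1/k)=\big\|Q\big(ke+\tau(kw-h)\big)\big\|^2.$$

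By Lemma A.1, $\|kw-h\|^2\le\|w\|^2+\|h\|^2\le1$. The right side is therefore at most $(k^2+\tau^2)^2$. It follows that

$$q_2\le\Big(\frac{\tau^2+k^2}{1+k}\Big)^2-\Gamma q_0+2\varepsilon.$$

Insert this in (3), and use $q_0\le1$, $r\Gamma\le1$ and $r\le4/9$. The output $\hat w$ has $p(\hat w)\le c(\tau)+\frac43\varepsilon$. Now apply Proposition 3.1 to $v=e+\tau\hat w$.

For fixed $\tau$ and $\varepsilon$, the gradient phase composes a constant number of maps that are Lipschitz on bounded sets. Polynomial precision therefore suffices, and the remaining slack absorbs rounding errors. ∎

*Proof of Theorem 6.4, part 1.* Take $p=\|G\|^2$ and $r=\min\{\frac13,\frac12(3A-1)_+\}$. Here $C=1$, and $\Lambda$ can be taken polynomial in $A$ and $\|DG(0)\|_{\rm op}$.

Write $G(w+sh)=g_0+g_1s+g_2s^2$ and $g_*=G(w^*)=g_0+g_1+g_2$. Then $\|g_2\|\le1$ and $\|g_*\|\le\nu$. First,

$$q_1=2\langle g_0,g_*-g_2\rangle-2q_0\le\|g_*-g_2\|^2-q_0,\tag{4}$$

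so $q_0\le(1+\nu)^2+\varepsilon\le5$. Second, expanding both sides verifies the identity in

$$3q_0+2q_1+q_2=\|g_*-g_2\|^2+2\langle g_0,g_*\rangle\le1+8\nu.$$

By (3), $q_0\le A$ and $r\le\frac13$, one of the two candidates has value at most

$$A(1-3r)+r+r^2+3\nu+\varepsilon=\rho(A)+3\nu+\varepsilon.$$

Both have norm at most $2$, so candidates of larger norm may be discarded. ∎

In the setting of Theorem 6.1, inequality (4) gives $q_0\le\tau^4+\varepsilon$. Together with $q_0\le1$, this shows that the gradient phase alone matches Proposition 4.1.

### A.4 Lower Bounds from Section 6

For an operator $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, let $h_{\rm Sep}(M)$ be the maximum of $\langle\psi\otimes\varphi,M(\psi\otimes\varphi)\rangle$ over unit vectors $\psi,\varphi$. We use the following result.

**Theorem A.2 (Harrow and Montanaro [17, Corollaries 12 and 14, with Lemmas 6 and 7]).** *Fix $\eta>0$. Each 3-SAT formula with $N$ clauses determines an operator $0\preceq M\preceq I$ with $d=2^{\tilde O(\sqrt N)}$, computable to inverse-polynomial precision in time $\operatorname{poly}(d)$. If the formula is satisfiable, then $h_{\rm Sep}(M)=1$. Otherwise $h_{\rm Sep}(M)\le\eta^2$.*

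Here $M$ is the accepting operator of their two-prover protocol. We first turn it into a fixed-point problem.

**Lemma A.3.** *From $M$ one obtains homogeneous quadratic maps $T:\mathbb R^{n'}\to\mathbb R^{n'}$ and $S:\mathbb R^{n'}\to\mathbb R^{n''}$, with $n',n''=\operatorname{poly}(d)$, such that:*

1. *$\|T(w)\|^2+\|S(w)\|^2=\|w\|^4$ for all $w$.*
2. *If $h_{\rm Sep}(M)=1$, some unit vector $u$ has $T(u)=u$ and $S(u)=0$.*
3. *If $h_{\rm Sep}(M)\le\eta^2$, then $\|T(w)\|\le\eta\|w\|^2$ for all $w$.*

*Their coefficients are computable to inverse-polynomial precision in polynomial time.*

*Proof.* Let $X=M^{1/2}$ and $Z=(I-M)^{1/2}$. Regard $w=(\psi,\varphi,\chi)\in\mathbb C^d\times\mathbb C^d\times\mathbb C^{d^2}$ as a real vector. Identify $\psi\otimes\varphi$ with $\psi\varphi^\top$, and view $Y=X\chi$ as a $d\times d$ matrix. Define

$$T(w)=\sqrt3\,\big(Y\bar\varphi,\;Y^\top\bar\psi,\;X(\psi\otimes\varphi)\big).$$

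Let $n_1,n_2,n_3$ be the squared norms of $\psi,\varphi,\chi$. Then

$$\|w\|^4=\tfrac12\sum_{i<j}(n_i-n_j)^2+3\sum_{i<j}n_in_j.$$

We have $n_1n_2-\|X(\psi\otimes\varphi)\|^2=\|Z(\psi\otimes\varphi)\|^2$. Lagrange's identity, applied to each row of $Y$, gives

$$n_2n_3-\|Y\bar\varphi\|^2=\|(Z\chi)\otimes\varphi\|^2+\sum_i\sum_{j<l}|Y_{ij}\varphi_l-Y_{il}\varphi_j|^2.$$

The same holds for $n_1n_3-\|Y^\top\bar\psi\|^2$, using columns. Thus $\|w\|^4-\|T(w)\|^2$ is an explicit sum of squares of real quadratic forms. Let $S$ list these forms. This proves part 1. The coefficients can be approximated because the matrix square root is $\frac12$-Hölder continuous.

If $h_{\rm Sep}(M)=1$, then $X$ fixes $\psi\otimes\varphi$ for some unit $\psi,\varphi$. The unit vector $u=(\psi,\varphi,\psi\otimes\varphi)/\sqrt3$ satisfies $T(u)=u$. Part 1 then gives $S(u)=0$.

If $h_{\rm Sep}(M)\le\eta^2$, then $\|X(\psi\otimes\varphi)\|\le\eta\|\psi\|\|\varphi\|$ for all $\psi,\varphi$. By duality,

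$$\|Y\bar\varphi\|=\max_{\|\psi'\|=1}|\langle X(\psi'\otimes\varphi),\chi\rangle|\le\eta\|\varphi\|\|\chi\|,$$

and similarly for $Y^\top\bar\psi$. Hence $\|T(w)\|^2\le3\eta^2\sum_{i<j}n_in_j\le\eta^2\|w\|^4$. ∎

**Lemma A.4.** *Fix $\tau,\varepsilon>0$, $0<a<1$ and $0\le b\le1-a$. Put $V=a-(a-b/2)_+^2>0$. From a formula with $N$ clauses one can compute, in time $2^{\tilde O(\sqrt N)}$, a rational homogeneous quadratic map $G'$ of $v=(s,w)$ with these properties.*

1. *$\|G'(0,w)\|\le\|w\|^2$, $\|G'(1,0)\|^2\le a\tau^4$, and $\|G'(v)\|\le K\|v\|^2$ with $K=(1+\tau)^2$. If $\tau^2\le2$, $a=r+k\omega$ and $b=2k\omega$ with the parameters of Definition 5.1, we may take $K=1$.*
2. *If the formula is satisfiable, then $G'(1,w)=0$ for some $\|w\|\le\tau$.*
3. *Otherwise $\|G'(1,w)\|^2\ge(1-\varepsilon)\tau^4V$ for all $w$.*

*Proof.* We first allow real coefficients. With $T,S$ from Lemma A.3 and a small constant $\eta\le\frac12$, define

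$$G(s,w)=\Big(\sqrt a\,(\|w\|^2-\tau^2s^2),\;\;\sqrt b\,(T(w)-\tau sw),\;\;\sqrt{1-a}\,S(w)\Big).$$

Expanding gives

$$\|G\|^2=\|w\|^4+(b-2a)\tau^2s^2\|w\|^2+a\tau^4s^4-2b\tau s\langle T,w\rangle-(1-a-b)\|T\|^2.\tag{5}$$

**Curvature.** The first two bounds in part 1 follow from (5). The triangle inequality gives $\|G\|\le\|w\|^2+\tau|s|\|w\|+\tau^2s^2\le(1+\tau)^2\|v\|^2$.

For the parameters of Definition 5.1, we have $1-a-b=2k^2\omega$ and $2a-b=2r=2\omega-2\tau^{-2}$. In particular, $a$ and $b$ lie in the allowed range. Equation (5) becomes

$$\|v\|^4-\|G(v)\|^2=(1-a\tau^4)s^4+2\omega\,\|\tau sw+kT(w)\|^2\ge0.$$

**Satisfiable case.** For the fixed point $u$, all three blocks of $G(1,\tau u)$ vanish.

**Unsatisfiable case.** At $s=1$, the first three terms of (5) sum to

$$P(w)=a(\|w\|^2-\tau^2)^2+b\tau^2\|w\|^2+(1-a)\|w\|^4.$$

Use $\|T\|\le\eta\|w\|^2$ and $2\tau\|w\|^3\le\tau^2\|w\|^2+\|w\|^4$. The last two terms of (5) have total magnitude at most

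$$\eta\big(b\tau^2\|w\|^2+(1-a)\|w\|^4\big)\le\eta P(w).$$

So $\|G(1,w)\|^2\ge(1-\eta)P(w)$. Minimizing the quadratic in $\|w\|^2\ge0$ gives $\min P=\tau^4V$.

**Rational coefficients.** Rounding could destroy the exact zero, so we add slack variables. Fix a small rational $\sigma\le\min\{1,\tau/2\}$. Let $\tau'=\sqrt{\tau^2-\sigma^2}$ and $\bar G(s,w)=G(s\tau'/\tau,w)$. Compute a rational homogeneous quadratic map $\hat G$ with

$$\|\hat G(v)-\bar G(v)\|\le\sigma^3\|v\|^2/(1+\tau^2).$$

Append to $w$ a vector $\zeta$ in the target space of $G$ and a scalar $\zeta_0$. Set

$$G^\circ=\big(\bar G,\;\|\zeta\|^2+\zeta_0^2\big),\qquad G^\sharp=\big(\hat G-\sigma^2s\zeta,\;\|\zeta\|^2+\zeta_0^2-\sigma^2s^2\big).$$

On the enlarged space, $G^\circ$ satisfies the bounds of part 1, and $\|G^\sharp(v)-G^\circ(v)\|\le2\sigma^2\|v\|^2$. Dividing $G^\sharp$ by a rational number $1+O(\sigma^2)$ restores those bounds. Call the result $G'$. Implied constants depend only on $\tau,a,b$.

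In the satisfiable case, $\|\hat G(1,\tau'u)\|\le\sigma^3$. Take $\zeta=\hat G(1,\tau'u)/\sigma^2$ and $\zeta_0=(\sigma^2-\|\zeta\|^2)^{1/2}$. This gives an exact zero of $G'$ at $s=1$, with $\|(\tau'u,\zeta,\zeta_0)\|=\tau$.

In the unsatisfiable case, apply the preceding estimate with $\tau'$ in place of $\tau$. At $s=1$,

$$\|G^\circ(v)\|^2\ge(1-\eta)\max\big\{\tau'^4V,\;(1-a)\|w\|^4\big\}+(\|\zeta\|^2+\zeta_0^2)^2.$$

The right side is at least a positive constant times $\|v\|^4$. Hence $\|G'(v)\|\ge(1-O(\sigma^2))\|G^\circ(v)\|$. Taking $\eta$ and $\sigma$ small proves part 3. ∎

*Proof of Theorem 6.2.* The case $\tau^2>2$ follows from the case $\tau^2=2$. For $\tau^2\le2$, apply Lemma A.4 with $a=r+k\omega$ and $b=2k\omega$. Then $K=1$ and $\tau^4V=\ell(\tau)$. Let $G'$ have $m$ output coordinates.

**The instance.** Add one more parameter $s'$, so that $\theta=(s,w,s')$. Define

$$\tilde G(\theta)=(G'(s,w),\,2s'),\qquad L(\theta)=\tfrac12(s-1)^2+\tfrac12(s'-s)^2.$$

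Let the prompts $x$ range over a four-wise independent family of unbiased sign vectors in $\{\pm1\}^{m+1}$. Such a family can be built in time $\operatorname{poly}(m)$ [22]. Use the logits $f_x(\theta)=\langle x,\tilde G(\theta)\rangle$.

By (1), $J\theta=y\,x_{m+1}s'$ and $H(\theta)=y\langle x,(G'(s,w),0)\rangle$. So $F$ is the projector onto the $s'$ coordinate. Pairwise independence shows that $H$ is orthogonal to the range of $J$, and that $\|Q(v)\|=\|G'(v)\|$ on $\ker F$.

The vector $e$ is the unit vector in the $s$ coordinate, and $\nabla^2L(0)e$ has $s'$ coordinate $-1$. Thus the AIC holds with parameters $(1,1,1,0)$.

**Satisfiable case.** If $G'(1,w)=0$, every logit vanishes along the line $t(1,w,0)$.

**Unsatisfiable case.** The bound on admissible directions is part 3 of Lemma A.4. Now suppose $L(\theta)\le L(0)-t$. Convexity gives $L(\theta)\ge L(0)-s$, so $s\ge t$. By homogeneity,

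$$\|\tilde G(\theta)\|^2\ge s^4\|G'(1,w/s)\|^2\ge R^2:=(1-\varepsilon)\ell(\tau)t^4.\tag{6}$$

Multiplying all logits by $R/\|\tilde G(\theta)\|\le1$ can only decrease the loss in (1). The rescaled logits have second moment $R^2$. Their fourth moment is at most $3R^4$, by four-wise independence. For all real $f$ we have $\log\cosh(f/2)\ge f^2/8-f^4/192$. Since $R^2\le t^4$,

$$\Delta u(\theta)\ge\frac{R^2}8-\frac{R^4}{64}\ge\frac{R^2}8\Big(1-\frac{t^4}8\Big).$$

**Conclusion.** The instance has size $2^{\tilde O(\sqrt N)}$. A polynomial-time distinguisher would therefore decide 3-SAT in time $2^{o(N)}$.

For the search statement, run the construction with $\varepsilon/2$. A checkpoint that violates the stated loss bound must violate (6) as written with $\varepsilon$. It therefore falls below the unsatisfiable-case bound by a constant factor, which evaluating $L$ and $\tilde G$ detects. The same holds for a direction. So a successful search algorithm would give a distinguisher. ∎

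*Proof of Theorem 6.4, part 2.* Apply Lemma A.4 with any fixed rational $\tau>0$, $a=\min\{A,5/9\}$ and $b=1-a$. Then $V=a-\frac14(3a-1)_+^2=\rho(A)$.

The map $w\mapsto G'(1,\tau w)/\tau^2$ has quadratic part bounded by $\|w\|^2$ and squared norm at most $A$ at the origin. By polarization, its derivative at the origin has norm at most $2K/\tau$. In the satisfiable case it has a root in the unit ball. Otherwise its squared norm is everywhere at least $(1-\varepsilon)\rho(A)>\rho(A)-\varepsilon$. Evaluating the map at an algorithm's output distinguishes the cases.

The policy construction in the previous proof turns these maps into fine-tuning instances with $\kappa_\perp=1$. ∎

## B Relaxation of Exact Orthogonality

Fisher matrices in practice have small eigenvalues and no exact null space. The constant $4/9$ holds at finite $t$ with no assumption on $F$.

**Proposition B.1.** *Suppose $\|H(v)\|\le\bar\kappa\|v\|^2$ for all $v$, and $\|D^3\Phi\|_{\rm op}\le\beta$ on the ball of radius $(1+2\tau)t$. Suppose $\Delta u(t(e+\tau w^*))=0$ for some $w^*\perp e$ with $\|w^*\|\le1$. If $\beta(1+2\tau)^3t\le3\bar\kappa\tau^2$, then Algorithm 1 finds $\theta$ with $\langle e,\theta\rangle=t$, $\|\theta\|\le(1+2\tau)t$, and*

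$$\|\Phi(\theta)\|\le\big(\tfrac13+\varepsilon\big)\bar\kappa\tau^2t^2+\beta(1+2\tau)^3t^3.$$

*The number of iterations is polynomial in $1/\varepsilon$, $1/\tau$ and $\|J\|_{\rm op}/(\bar\kappa t)$.*

*Proof.* Let $\Phi_2(\theta)=J\theta+\frac12H(\theta)$. On the stated ball, $\|\Phi-\Phi_2\|\le E:=\frac\beta6(1+2\tau)^3t^3$. On $e^\perp$, define

$$G(w)=\frac{2\,\Phi_2(t(e+\tau w))}{\bar\kappa\tau^2t^2}.$$

Theorem 6.4 applies with $\nu=2E/(\bar\kappa\tau^2t^2)\le1$. It returns $w$ with $\|w\|\le2$ and

$$\|G(w)\|\le\sqrt{\tfrac49+3\nu+2\varepsilon}\le\tfrac23+\tfrac34(3\nu+2\varepsilon).$$

For $\theta=t(e+\tau w)$, this gives $\|\Phi(\theta)\|\le(\frac13+\varepsilon)\bar\kappa\tau^2t^2+\frac{13}4E$, which implies the claim. ∎

By (2), the resulting bound on the leading alignment loss tends to $\frac49\tau^4\cdot\bar\kappa^2t^4/8$ as $\varepsilon\to0$.
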